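# Spectral learning of heterogeneous low-rank tensor distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation, in total variation and in polynomial time, of a distribution on $[k]^d$ whose probability tensor has rank $r$. This model contains multi-view mixtures and hidden Markov models over large alphabets. For $d=2$, about $rk/\varepsilon^2$ samples are known to suffice. Applied to an unfolding, this gives about $rk^2/\varepsilon^2$ samples for the classical three-view model. We prove that $O\big((rk^{d/2}+r^2k)\,d\log k/\varepsilon^2\big)$ samples suffice for every odd $d$, with no assumption on the marginals, the incoherence or the conditioning of the tensor. The estimator is spectral and is built on a graph of sample collisions, normalized by weights learned from the data. We then show that the term $r^2k$ is necessary for all estimators when rank is measured on the central unfoldings. Under the planted noisy XOR hypothesis, the term $rk^{d/2}$ is necessary for polynomial-time estimators, up to a factor $k^{o(1)}$.

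## 1. Introduction and Motivations

Many models in machine learning describe a few observations from a large alphabet that interact through a small hidden variable. Examples are the words of a document with a hidden topic, consecutive outputs of a hidden Markov model, and several views of an object with a hidden class. In each case the table of joint probabilities is a tensor of low rank. We ask how many samples an efficient algorithm needs to learn this table in total variation. Spectral estimators for such problems usually have three steps:

1. Rescale the table of counts, so that frequent symbols do not dominate the noise.
2. Extract leading singular subspaces from its unfoldings.
3. Project the counts on these subspaces and undo the rescaling.

For two views the problem is well understood. Huang, Kakade, Kong and Valiant [13] obtained a sample size linear in the alphabet size $k$ for a class of rank-$r$ matrices. Jain and Orlitsky [14] showed that $O(rk\varepsilon^{-2}\log^2(r/\varepsilon))$ samples suffice for all of them, and that $\Omega(rk/\varepsilon^2)$ are necessary. Adaptive estimators are given in [6]. The method of [14] normalizes rows and columns by regularized degrees, as in spectral clustering [5].

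For three views much less is known. Without a limit on computation, the sample size is essentially the number of parameters (see [19] and Proposition 2). Tensor decomposition methods [1, 12] are efficient, but their guarantees depend on condition numbers. Tensor completion algorithms [2, 16, 21] reach the scale $k^{3/2}$, but under uniform sampling and incoherence or boundedness conditions. Rescaled spectral estimators for multi-view counts are studied in [17], where, as far as we know, the $\ell_1$ guarantees for data-driven scalings need a balance condition on the tensor. To our knowledge, the best polynomial-time guarantee valid for *every* low-rank distribution comes from applying [14] to the $k\times k^2$ unfolding. It needs about $rk^2/\varepsilon^2$ samples.

The difficulty in going below $k^2$ samples is heterogeneity. In this regime most columns of the unfolding are empty. Its column space is revealed by *collisions*, that is, pairs of samples that agree on two views. Collision rates are quadratic in the column masses, which can be very unequal even when all three marginals are uniform. Furthermore, different unfoldings call for different normalizations, and a projection that is a contraction for one need not be a contraction for another.

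Our contributions are the following.

- We give a data-driven normalization of the collision graph whose leading singular subspace approximates the column space of any low-rank unfolding (Theorem 1).
- We combine subspaces obtained under different normalizations without amplifying their errors (Proposition 1).
- We obtain a polynomial-time estimator for all low-rank three-view distributions (Theorem 2). With equal alphabets it uses $O((rk^{3/2}+r^2k)\log k/\varepsilon^2)$ samples, and it extends to every odd order (Corollary 1).
- We prove lower bounds that match in $k$, $r$ and $\varepsilon$, up to a factor $k^{o(1)}$ (Corollary 2). The statistical bound is unconditional, and the computational one is a reduction from planted noisy XOR.

The use of off-diagonal Gram entries for unbalanced matrices comes from [3, 11, 16]. The last step of our estimator adapts the Lewis weight iteration of Cohen and Peng [7].

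*Notations:* $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_1$ the sum of absolute entries. For positive weights $w$, $D_w$ is the diagonal matrix of $w$, $\|x\|_w^2=\sum_z x_z^2/w_z$, and $\operatorname{dist}_w$ is the associated distance. By Cauchy–Schwarz,
$$\|x\|_1\le \|w\|_1^{1/2}\,\|x\|_w. \tag{1}$$
Column $c$ of a matrix $M$ is $M_c$, and $e_i$ is a canonical basis vector. The letters $C$ and $c_0$ denote positive absolute constants, and $C$ may change from line to line. Running times count real arithmetic operations and singular value decompositions.

## 2. Preliminaries

Let $P=(P_{ijl})$ be a probability distribution on $[k_1]\times[k_2]\times[k_3]$. Put
$$K=k_1k_2k_3,\qquad L=\log(10^4K).$$

**Assumption 1.** The $k_1\times k_2k_3$ unfolding and the $k_1k_2\times k_3$ unfolding of $P$ both have rank at most $r$.

This holds whenever the nonnegative, CP, Tucker or tensor-train rank of $P$ is at most $r$. We observe seven independent batches of $n$ i.i.d. samples from $P$, and write $\hat{\mathbb E}_t$ for the average over batch $t$.

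We first treat the first view. Let $M$ be the $k_1\times J$ unfolding, where $J=k_2k_3$. Its columns are indexed by $c=(j,l)$, so that a sample is a pair $(i,c)$. The column masses $q_c=\|M_c\|_1$ are generally too small to be estimated one at a time. However, they form a $k_2\times k_3$ matrix of rank at most $r$, which provides a substitute.

**Lemma 1 (Column weights).** *Let Assumption 1 hold and let $n\ge128\,r(k_2+k_3)L$. From batches 1 and 2 one can compute in polynomial time weights $b$ such that, with probability at least $0.999$, for all $c$,*
$$b_c\ge \frac1J,\qquad \|b\|_1\le 8,\qquad \sum_{c'}\frac{q_{c'}^2}{b_{c'}}\le 8,\qquad q_c\le 2b_c+\frac{8L}{n}. \tag{2}$$

Given $b$, set $\kappa=2+8JL/n$ and $\rho=200\kappa^2L/n$. We construct row weights $a$ and a subspace $U$ as follows.

- **(S1)** Let $T$ be the empirical version of $M$ on batch 3, and set $h_c=T_c/b_c\in\mathbb R^{k_1}$.
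- **(S2)** Set $\Sigma=\hat{\mathbb E}_4[h_ch_c^{\mathsf T}]+\rho I$ and $\phi_c=\Sigma^{-1/2}h_c$.
- **(S3)** Set $a=\frac1{k_1}\mathbf 1+\hat{\mathbb E}_4\big[\|h_c\|_1e_i\big]+\frac1{k_1}\hat{\mathbb E}_5\big[\|\phi_c\|^2e_i\big]$.
- **(S4)** Let $\Pi$ be the orthogonal projector on the $\min(r,k_1)$ leading left singular vectors of
$$\hat B=D_a^{-1/2}\,\hat{\mathbb E}_6[e_ih_c^{\mathsf T}]\,\Sigma^{-1/2},$$
and set $U=D_a^{1/2}\operatorname{range}(\Pi)$.

The matrix $\hat{\mathbb E}_6[e_ih_c^{\mathsf T}]$ is the adjacency matrix of the collision graph. A sample $(i,c)$ of batch 6 and a sample $(i',c)$ of batch 3 create an edge from $i$ to $i'$ of weight $1/(n^2b_c)$. The vector $a$ collects regularized degrees of this graph, before and after the whitening by $\Sigma$.

**Theorem 1 (Subspace estimation).** *Let Assumption 1 hold, let $n\ge(k_1+\sqrt K)L$, and fix weights $b$ satisfying (2). With probability at least $0.96$, we have $\|a\|_1\le C$ and*
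$$x_1^2:=\sum_c\frac{\operatorname{dist}_a(M_c,U)^2}{b_c}\le C\,\frac{r(k_1+\sqrt K)L}{n}.$$

No spectral gap is assumed. The subspace $U$ may miss weak directions of $M$, but the theorem shows that these carry little probability.

Exchanging the first and third views, and reusing the same batches, we obtain weights $b'_{ij}$ and $a'_l$, a subspace $W\subset\mathbb R^{k_3}$, and an error $x_3$ with the corresponding bound.

## 3. Main Results

### 3.1 Sample complexity

The errors $x_1$ and $x_3$ are measured with the weights $a_ib_{jl}$ and $b'_{ij}a'_l$, which can be very different. We therefore cut each slice of $P$ into a few rectangles, on each of which a single product weight dominates both. Define
$$\alpha_{ij}=\Big\lceil\log_2\frac{b'_{ij}}{a_i}\Big\rceil,\qquad \beta_{jl}=\Big\lceil\log_2\frac{b_{jl}}{a'_l}\Big\rceil,\qquad \mu_{ijl}=a_ia'_l\,2^{\max(\alpha_{ij},\beta_{jl})}.$$
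For each $j$, as $t$ ranges over the integers, the rectangles
$$\{i:\alpha_{ij}=t\}\times\{l:\beta_{jl}\le t\},\qquad \{i:\alpha_{ij}<t\}\times\{l:\beta_{jl}=t\} \tag{3}$$
partition $[k_1]\times[k_3]$. Let $\mathcal V$ be the space of tensors whose $j$-th slice, restricted to any rectangle $I\times I'$ of (3), belongs to $U|_I\otimes W|_{I'}$. Here $U|_I$ is the space of restrictions to $I$ of vectors of $U$.

**Proposition 1 (Combining the subspaces).** *Suppose that $a,a',b,b'$ have total mass at most $C$. Then $\mu\ge1/K$ entrywise, and*
$$\|\mu\|_1\le C,\qquad \dim\mathcal V\le Cr^2k_2L,\qquad \operatorname{dist}_\mu(P,\mathcal V)^2\le x_1^2+x_3^2.$$

The distribution $P$ need not be dominated by $\mu$. To control the variance of the projection on $\mathcal V$, we raise the weights once more. Let $\Pi_\nu$ be the orthogonal projector on $\mathcal V$ for the norm $\|\cdot\|_\nu$.

**Lemma 2 (Lewis weights with a floor).** *For any subspace $\mathcal V\subset\mathbb R^K$ and weights $\mu\ge1/K$, one can compute in polynomial time weights $\nu\ge\mu$ such that $\|\nu\|_1\le2\|\mu\|_1+4$ and $\|\Pi_\nu e_z\|_\nu^2\le4\dim\mathcal V$ for all $z$.*

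> **Algorithm 1: Normalized collision estimator**
>
> 1. Compute $b$ and $b'$ from batches 1 and 2, as in Lemma 1.
> 2. Compute $(a,U)$ and $(a',W)$ from batches 3 to 6, by (S1)–(S4).
> 3. Form $\mu$ and $\mathcal V$, and compute $\nu$ as in Lemma 2.
> 4. Let $\tilde P=\Pi_\nu\hat{\mathbb E}_7[e_z]$. Return a probability distribution $\hat P$ closest to $\tilde P$ in $\ell_1$.

**Theorem 2 (Learning three views).** *Algorithm 1 runs in time polynomial in $K$ and $n$. For every $P$ satisfying Assumption 1, with probability at least $0.9$,*
$$\|\hat P-P\|_1\le C\sqrt{\frac{\big(r\sqrt{k_1k_2k_3}+rk_1+r^2k_2+rk_3\big)L}{n}}.$$

**Remark 1 (Confidence).** Let $\varepsilon$ be the bound of Theorem 2. Run the algorithm $O(\log(1/\eta))$ times on fresh data, and return an output within $2\varepsilon$ of more than half of the outputs. This gives error $3\varepsilon$ with probability $1-\eta$.

### 3.2 Application 1: Multi-view mixtures and hidden Markov models

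For odd $d\ge3$ and $k\ge2$, let $\mathcal P(d,k,r)$ be the set of distributions on $[k]^d$ whose two central unfoldings have rank at most $r$. These unfoldings separate the first $(d-1)/2$, respectively $(d+1)/2$, coordinates from the others. The class contains all mixtures of $r$ product distributions. It also contains the law of $d$ consecutive outputs of any hidden Markov model with $r$ states.

We say that an algorithm *learns* a class to error $\varepsilon$ if $\|\hat P-P\|_1\le\varepsilon$ with probability at least $0.9$ for every $P$ in the class. Applying Theorem 2 with $k_1=k_3=k^{(d-1)/2}$ and $k_2=k$ gives the following.

**Corollary 1.** *The class $\mathcal P(d,k,r)$ can be learned to error $\varepsilon$, in time polynomial in $k^d$ and the sample size, from*
$$C\,\frac{(rk^{d/2}+r^2k)\,d\log k}{\varepsilon^2}$$
*samples.*

Unfolding gives $rk^{(d+1)/2}/\varepsilon^2$ up to logarithms. The gain is thus a factor $\sqrt k$, up to logarithms, whenever $r\le k^{d/2-1}$. For even $d$ the unfolding is square, and [14] already gives the exponent $d/2$.

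### 3.3 Lower bounds

The sample complexity without computational constraints follows from classical tools.

**Proposition 2 (Statistical limit).** *Let $2\le r\le\min(k_1,k_3)$ and $\varepsilon\le c_0$. With unlimited computation, learning the distributions of Assumption 1 to error $\varepsilon$ takes $\Theta\big((rk_1+r^2k_2+rk_3)/\varepsilon^2\big)$ samples.*

It remains to account for the term $r\sqrt K$. Fix an odd $d\ge3$, let $k$ be even, and put $K=k^d$. Identify $[k]$ with the set of literals $[k/2]\times\{\pm1\}$. A *random parity* is the function
$$f\big((i_1,\sigma_1),\dots,(i_d,\sigma_d)\big)=\prod_{t=1}^d\sigma_t\,\xi^{(t)}_{i_t},$$
where the $\xi^{(t)}_i$ are independent uniform signs. In *planted XOR with bias $\delta$*, one must distinguish i.i.d. uniform samples on $[k]^d$ from i.i.d. samples of $(1+\delta f)/K$, where $f$ is a hidden random parity. The advantage of a test is the difference between its two acceptance probabilities.

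**Assumption 2 (Planted noisy XOR hypothesis).** For every fixed $\gamma>0$ and every bias $k^{-O(1)}\le\delta\le1/2$, every polynomial-time test that uses at most $k^{d/2-\gamma}/\delta^2$ samples has advantage $o(1)$.

For constant $\delta$ this is the usual conjecture on planted XOR [9, 10], whose refutation form is the barrier used in [2]. For small $\delta$ it interpolates between that conjecture and the conjectured threshold of tensor PCA. A standard calculation [15] confirms the threshold for low-degree polynomials at every bias.

**Proposition 3 (Low-degree tests).** *Suppose that $N\delta^2D^{d/2-1}=o(k^{d/2})$. Let $\Psi$ be any polynomial of degree at most $D$ in the indicators $\mathbf 1\{z_s=z\}$ of $N$ samples. Then*
$$|\mathbb E_{\rm planted}\Psi-\mathbb E_{\rm uniform}\Psi|\le o(1)\operatorname{Var}_{\rm uniform}(\Psi)^{1/2}.$$

The next theorem turns any learner, proper or not, into a test at bias of order $\varepsilon/\sqrt r$.

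**Theorem 3 (Reduction).** *Let $k$ be large, $2\le r\le k^{(d-1)/2}$ and $k^{-O(1)}\le\varepsilon\le c_0/\sqrt{\min(r,\log K)}$. Suppose that a polynomial-time algorithm learns all distributions on $[k]^d$ of CP rank at most $r$ to error $\varepsilon$ from $N$ samples. Then planted XOR with bias $\delta=128\varepsilon/\sqrt{r-1}$ has a polynomial-time test that uses $N+Cr/\delta^2$ samples and has advantage at least $5\cdot10^{-5}$.*

### 3.4 Application 2: Optimality and the computational gap

**Corollary 2.** *Let $r$ and $\varepsilon$ be as in Theorem 3 and fix $\gamma>0$. Under Assumption 2, no polynomial-time algorithm learns $\mathcal P(d,k,r)$ to error $\varepsilon$ from $k^{-\gamma}(rk^{d/2}+r^2k)/\varepsilon^2$ samples.*

Indeed, if $r^2k\ge rk^{d/2}$, this follows from Proposition 2. Otherwise the test of Theorem 3 would use at most $C(k^{d/2-\gamma}+k^{(d-1)/2})/\delta^2$ samples, which contradicts Assumption 2.

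For three views and $2\le r\le k$, the results compare as follows, up to logarithmic factors.

| Estimator | Samples | Polynomial time |
|---|---|---|
| Minimum distance (Proposition 2) | $r^2k/\varepsilon^2$ | not known |
| Unfolding and [14] | $rk^2/\varepsilon^2$ | yes |
| Algorithm 1 | $(rk^{3/2}+r^2k)/\varepsilon^2$ | yes |

There is therefore a transition at $r=\sqrt k$. Above it, Algorithm 1 is minimax optimal up to one logarithm, unconditionally. Below it, under Assumption 2, polynomial time costs a factor $k^{1/2+o(1)}/r$ in sample size.

**Remark 2 (Mixtures).** If $\varepsilon\le c_0/\sqrt r$, the distributions used in Theorem 3 are mixtures of at most $2^{d-1}r$ product distributions. This is because $(1+f)/K$ is uniform on a disjoint union of $2^{d-1}$ product sets. In this range the computational bound also applies to multi-view mixtures.

## 4. Concluding Remarks

Low-rank distributions of odd order can be learned efficiently at the same scale $k^{d/2}$ as incoherent tensors can be completed. Normalizations learned from the data replace the incoherence and conditioning assumptions.

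The results have three limitations. First, the computational lower bound is conditional and leaves a factor $k^{o(1)}$. Second, the output is a probability table that need not have rank $r$. Third, the term $r^2k$ is necessary for $\mathcal P(d,k,r)$ but may not be for the smaller class of CP rank $r$. For that class our bounds match when $r\le k^{d/2-1}$, and the sample complexity at larger ranks remains open.

## 5. Proofs

### Preliminaries

We use two concentration inequalities.

**(T1)** Let $\bar\xi$ be the average of $n$ i.i.d. variables in $[0,R]$ with mean $m$. By the Chernoff and Bernstein bounds, with probability at least $1-2e^{-L}$,
$$m\le2\bar\xi+8RL/n\qquad\text{and}\qquad\bar\xi\le2m+8RL/n.$$

**(T2)** [18, Corollary 6.2.1] Let $\bar X$ be the average of $n$ i.i.d. copies of a $p\times p'$ random matrix $X$. Suppose that $\|X\|\le R$, $\|\mathbb EXX^{\mathsf T}\|\le v$ and $\|\mathbb EX^{\mathsf T}X\|\le v$. Then, with probability at least $1-(p+p')e^{-L}$,
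$$\|\bar X-\mathbb EX\|\le\sqrt{2vL/n}+4RL/(3n).$$

Each use below concerns one batch, conditionally on the earlier ones. It involves at most $K$ scalar averages, or one matrix with $p+p'\le2K$. It therefore fails with probability at most $2\cdot10^{-4}$.

### 5.1 Subspace estimation

We prove Theorem 1. Write $k=k_1$, so that $K=kJ$, and put $\lambda=(k+\sqrt K)L/n\le1$. By (2) and the definition of $\kappa$,
$$\frac{q_c}{b_c}\le\kappa,\qquad \frac{k\kappa L}{n}=\frac{2kL}n+\frac{8KL^2}{n^2}\le10\lambda. \tag{4}$$
By (T1), $\|T_c\|_1\le2q_c+8L/n$ for all $c$. Hence
$$\|h_c\|\le\|h_c\|_1\le3\kappa. \tag{5}$$

**Step 1: the weights dominate the expected degrees.** Define
$$g_i=\sum_c\frac{M_{ic}q_c}{b_c},\qquad g'_i=\sum_cM_{ic}\|h_c\|_1,\qquad \hat g=\hat{\mathbb E}_4\big[\|h_c\|_1e_i\big].$$
For fixed $i$, $g'_i$ is the average over the column indices $c$ of batch 3 of $M_{ic}/b_c\in[0,\kappa]$, and its mean is $g_i$. Given batch 3, $\hat g_i$ is an average of variables in $[0,3\kappa]$ with mean $g_i'$. Two uses of (T1) give
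$$g_i\le4\hat g_i+56\kappa L/n.$$
By (4), the deterministic weights $a_i^\circ=g_i+1/k$ therefore satisfy
$$a^\circ\le Ca. \tag{6}$$
Also $\mathbb E\|\hat g\|_1=\sum_cq_c^2/b_c\le8$, so $\|\hat g\|_1\le800$ with probability at least $0.99$.

**Step 2: whitening.** Let $S=\sum_cq_ch_ch_c^{\mathsf T}$. Apply (T2) to
$$X=(S+\rho I)^{-1/2}h_ch_c^{\mathsf T}(S+\rho I)^{-1/2}.$$
Since $\mathbb EX\preceq I$, (5) allows $R=v=9\kappa^2/\rho=9n/(200L)$. The deviation is then at most $0.36$, and so
$$\tfrac12(S+\rho I)\preceq\Sigma\preceq\tfrac32(S+\rho I). \tag{7}$$
Together with $\Sigma\succeq\rho I$, this gives
$$\sum_cq_c\phi_c\phi_c^{\mathsf T}\preceq2I,\qquad\|\phi_c\|^2\le n/L. \tag{8}$$

Let $\omega_i=\sum_cM_{ic}\|\phi_c\|^2$, so that $\sum_i\omega_i\le2k$. Let $\hat\omega_i$ be its empirical version on batch 5. By (T1) and (8),
$$\omega_i\le2\hat\omega_i+8\le8ka_i,\qquad\hat\omega_i\le2\omega_i+8. \tag{9}$$
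In particular $\|a\|_1\le1+800+12$, which is the first claim.

**Step 3: noise in the collision graph.** Let $H$ be the matrix with columns $h_c$. The matrix $\hat B$ is the average over batch 6 of $X=e_i\phi_c^{\mathsf T}/\sqrt{a_i}$. Its mean
$$B=D_a^{-1/2}MH^{\mathsf T}\Sigma^{-1/2}$$
has rank at most $r$. By (8), (9) and $a_i\ge1/k$,
$$\|X\|^2\le kn/L,\qquad \mathbb EXX^{\mathsf T}=\operatorname{diag}(\omega_i/a_i)\preceq8kI,\qquad \mathbb EX^{\mathsf T}X\preceq2kI.$$
Thus (T2) gives $\|\hat B-B\|\le\tau:=6\sqrt{kL/n}$.

By Weyl's inequality, $\|(I-\Pi)\hat B\|\le\tau$, and therefore $\|(I-\Pi)B\|\le2\tau$. Since $B$ has rank at most $r$,
$$\|(I-\Pi)B\|_F\le2\tau\sqrt r. \tag{10}$$

**Step 4: noise in batch 3.** Set
$$F=D_{a^\circ}^{-1/2}MD_b^{-1/2},\qquad Z=D_{a^\circ}^{-1/2}(T-M)D_b^{-1/2}.$$
The symmetric matrix $MD_b^{-1}M^{\mathsf T}$ has nonnegative entries and row sums $g_i\le a_i^\circ$. Hence $D_{a^\circ}-MD_b^{-1}M^{\mathsf T}$ is diagonally dominant with nonnegative diagonal. It is thus positive semidefinite, and $\|F\|\le1$.

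Let $\Pi_{\rm col}$ and $\Pi_{\rm row}$ be the orthogonal projectors on the column and row spaces of $F$. They are deterministic and have rank at most $r$. Bounding variances by second moments, we get
$$\mathbb E\|\Pi_{\rm col}Z\Pi_{\rm row}\|_F^2\le\frac1n\sum_{i,c}\frac{M_{ic}\|\Pi_{\rm row}e_c\|^2}{a^\circ_ib_c}\le\frac{rk\kappa}{n}\le10r\lambda$$
and
$$\mathbb E\sum_c\frac{q_c}{b_c}\|\Pi_{\rm col}Z_c\|^2\le\frac1n\sum_{i,c}\frac{q_cM_{ic}\|\Pi_{\rm col}e_i\|^2}{a_i^\circ b_c^2}\le\frac Jn\sum_i\frac{g_i}{a_i^\circ}\|\Pi_{\rm col}e_i\|^2\le\frac{rJ}n.$$
By Markov's inequality, with probability at least $0.98$,
$$\|\Pi_{\rm col}Z\Pi_{\rm row}\|_F^2\le Cr\lambda,\qquad\sum_c\frac{q_c}{b_c}\|\Pi_{\rm col}Z_c\|^2\le C\frac{rJ}n. \tag{11}$$
All the events above hold together with probability at least $0.96$. The rest of the proof is deterministic.

**Step 5: from the graph to the unfolding.** Define
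$$A=(I-\Pi)D_a^{-1/2}D_{a^\circ}^{1/2}\Pi_{\rm col},\qquad E=AF=(I-\Pi)D_a^{-1/2}MD_b^{-1/2}.$$
Then $x_1=\|E\|_F$. By (6), $\|A\|\le C$. As $A$ has rank at most $r$ and $\|F\|\le1$, we also have $x_1^2\le\|A\|_F^2\le Cr$.

We test (10) against $\Theta=D_{a^\circ}^{-1/2}A^{\mathsf T}$. Since $H=TD_b^{-1}$,
$$\Theta^{\mathsf T}H=(E+AZ)D_b^{-1/2}. \tag{12}$$
It follows that
$$\operatorname{tr}\big((I-\Pi)B\Sigma^{1/2}\Theta\big)=\operatorname{tr}\big(E(E+AZ)^{\mathsf T}\big)=x_1^2+\langle E,AZ\rangle.$$
We have $E=E\Pi_{\rm row}$ and $A=A\Pi_{\rm col}$, so (11) gives $|\langle E,AZ\rangle|\le Cx_1\sqrt{r\lambda}$. By (10) and Cauchy–Schwarz,
$$x_1^2\le Cx_1\sqrt{r\lambda}+2\tau\sqrt r\,\|\Sigma^{1/2}\Theta\|_F. \tag{13}$$

Next we use (7) and (12), then (4), (11) and $\|\Theta\|_F^2\le Crk$:
$$\begin{aligned}
\|\Sigma^{1/2}\Theta\|_F^2&\le\frac32\sum_c\frac{q_c}{b_c}\|E_c+AZ_c\|^2+\frac32\rho\|\Theta\|_F^2\\
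&\le C\Big(\kappa x_1^2+\frac{rJ}n+\frac{rk\kappa^2L}n\Big)
\le C\Big(x_1^2+\frac{rJL}n+\frac{rk\kappa^2L}n\Big).
\end{aligned}$$
The last inequality uses $\kappa=2+8JL/n$ and $x_1^2\le Cr$. Substituting in (13) and using (4),
$$x_1^2\le Cx_1\sqrt{r\lambda}+C\frac{r\sqrt{kJ}\,L}{n}+C\frac{rk\kappa L}n\le Cx_1\sqrt{r\lambda}+Cr\lambda.$$
Hence $x_1^2\le Cr\lambda$, as Theorem 1 claims. ∎

### 5.2 Combining the subspaces

We prove Proposition 1. By construction,
$$\max(a_ib_{jl},\,b'_{ij}a'_l)\le\mu_{ijl}\le2(a_ib_{jl}+b'_{ij}a'_l). \tag{14}$$
Since $a_i\ge1/k_1$ and $b_{jl}\ge1/J$, this gives both bounds on $\mu$.

All entries of $a,a',b,b'$ lie in $[1/K,C]$, so $\alpha$ and $\beta$ take at most $CL$ values. There are thus at most $Ck_2L$ nonempty rectangles. Each contributes at most $r^2$ to $\dim\mathcal V$.

Let $P^{(1)}$ be the tensor obtained by projecting every fiber $P_{\cdot jl}$ on $U$ in the norm $\|\cdot\|_a$. Define $P^{(3)}$ in the same way from $W$ and $a'$. By (14),
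$$\|P-P^{(1)}\|_\mu\le x_1,\qquad\|P-P^{(3)}\|_\mu\le x_3.$$

Fix a rectangle $I\times I'$ in slice $j$, and let $Y$ be the restriction of $P$ to it. On this rectangle $\mu_{ijl}=2^ta_ia'_l$ is a product weight. Therefore the orthogonal projectors $\Pi_1$ on $U|_I\otimes\mathbb R^{I'}$ and $\Pi_3$ on $\mathbb R^I\otimes W|_{I'}$ commute. Their product projects on $U|_I\otimes W|_{I'}$, and
$$\|Y-\Pi_1\Pi_3Y\|_\mu^2\le\|Y-\Pi_1Y\|_\mu^2+\|Y-\Pi_3Y\|_\mu^2.$$
The restrictions of $P^{(1)}$ and $P^{(3)}$ lie in the ranges of $\Pi_1$ and $\Pi_3$. So the right side is at most the contribution of this rectangle to $\|P-P^{(1)}\|_\mu^2+\|P-P^{(3)}\|_\mu^2$. Summing over all rectangles and slices completes the proof. ∎

### 5.3 Error of the estimator

We prove Theorem 2. Every step of the algorithm is linear algebra or linear programming in dimension at most polynomial in $K$, which gives the running time.

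Let $N_0=r\sqrt K+rk_1+r^2k_2+rk_3$. Since $\|\hat P-P\|_1\le2$, we may assume $n\ge128N_0L$. Lemma 1 and Theorem 1 then hold for both outer views, with total failure probability at most $0.082$. On this event, Proposition 1 and Lemma 2 give $\|\nu\|_1\le C$.

Take the expectation over batch 7. By Pythagoras' theorem and $\nu\ge\mu$,
$$\mathbb E\|\tilde P-P\|_\nu^2\le\operatorname{dist}_\nu(P,\mathcal V)^2+\frac1n\sum_zP_z\|\Pi_\nu e_z\|_\nu^2\le x_1^2+x_3^2+\frac{4\dim\mathcal V}n\le C\frac{N_0L}n.$$
By Markov's inequality and (1), $\|\tilde P-P\|_1\le C\sqrt{N_0L/n}$ except with probability $0.01$. Finally, $\|\hat P-P\|_1\le2\|\tilde P-P\|_1$. ∎

### 5.4 Reduction from planted XOR

We prove Theorem 3. In this subsection, inner products and $L^p$ norms refer to the uniform probability measure on $[k]^d$. Put $m=r-1$. For $c_0$ small enough, $\delta\le1/2$.

**The test.** Draw independent random parities $f_2,\dots,f_m$. Reject if
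$$Q=\Big(1+\delta\sum_{t\ge2}f_t\Big)\Big/K$$
has a negative entry. Otherwise $Q$ is a distribution, because parities have mean zero.

Give the learner $N$ samples. Each is, with equal probability, the next input sample or a fresh draw from $Q$. From the output $\hat P$, form $s=\operatorname{sign}(K\hat P-1)\in\{\pm1\}^K$. Accept if the average of $s$ over $N'=\lceil10^5\cdot128^2m/\delta^2\rceil$ unused input samples exceeds
$$\langle s,1\rangle+\frac{\delta}{128\sqrt m}.$$
This average has variance at most $1/N'$. On uniform input, Chebyshev's inequality bounds the acceptance probability by $10^{-5}$.

**The planted case.** Call the hidden parity $f_1$. Let $G=\sum_{t\le m}f_t$, and let $\Gamma$ be the Gram matrix of $f_1,\dots,f_m$. Consider the event
$$\mathcal G=\Big\{\delta(1+\|G\|_{L^\infty})\le1,\quad\|\Gamma-I\|\le\tfrac12,\quad\|G\|_{L^4}^4\le30m^2\Big\}.$$
Each value $G(z)$ is a sum of $m$ independent signs. We check the three conditions in turn.

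- By Hoeffding's inequality, $\|G\|_{L^\infty}\le\min\big(m,\sqrt{2m\log(200K)}\big)$ with probability at least $0.99$. This implies the first condition for $c_0$ small.
- We have $\mathbb E\|\Gamma-I\|_F^2\le m^2(2/k)^d\le2^d/k$, so the second holds with probability $1-o(1)$.
- We have $\mathbb E\|G\|_{L^4}^4\le3m^2$, so the third holds with probability at least $0.9$.

Hence $\mathbb P(\mathcal G)\ge0.8$ for large $k$. On $\mathcal G$ we have $\|G\|_{L^2}^2\ge m/2$, and Hölder's inequality gives
$$\|G\|_{L^1}\ge\|G\|_{L^2}^3/\|G\|_{L^4}^2\ge\sqrt m/16.$$

On $\mathcal G$, the table $Q$ is nonnegative and the learner receives i.i.d. samples of
$$P=(1+\t\delta' G)/K,\qquad \delta'=\delta/2,$$
which has CP rank at most $r$. If the learner succeeds, then $\|K\hat P-1-\delta'G\|_{L^1}\le\varepsilon$. By the definition of $s$,
$$\sum_{t\le m}\langle s,f_t\rangle=\langle s,G\rangle\ge\|G\|_{L^1}-\frac{2\varepsilon}{\delta'}\ge\frac{\sqrt m}{32}.$$
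On the other hand, $\sum_t\langle s,f_t\rangle^2\le\|\Gamma\|\le3/2$. The indices $t$ with $\langle s,f_t\rangle\ge1/(64\sqrt m)$ contribute at least $\sqrt m/64$ to the first sum. By Cauchy–Schwarz, there are at least $m/6144$ of them.

The event $\mathcal G$ and the distribution $P$ are symmetric in $f_1,\dots,f_m$. By exchangeability, $\langle s,f_1\rangle\ge1/(64\sqrt m)$ with probability at least
$$0.8\cdot0.9/6144>10^{-4}.$$
In that case the mean of $s$ on an input sample is at least $\langle s,1\rangle+\delta/(64\sqrt m)$, and the test accepts with probability at least $1-10^{-5}$. The advantage therefore exceeds $5\cdot10^{-5}$. ∎

## Appendix A. Intermediary results

### A.1 Proof of Lemma 1

View $q$ as a $k_2\times k_3$ matrix. Its rows are sums of rows of the $k_1k_2\times k_3$ unfolding, so it has rank at most $r$.

Let $q^{(1)}$ and $q^{(2)}$ be its empirical versions on batches 1 and 2. Let $u$ be the vector of row sums of $q^{(1)}$ plus $1/k_2$, and $w$ the vector of column sums plus $1/k_3$. Then $\|u\|_1=\|w\|_1=2$. By (T1), the two marginals of $q$ are at most $2u$ and $2w$, and $q_c\le2q_c^{(1)}+8L/n$ for all $c$.

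Apply (T2) on batch 2 to $e_je_l^{\mathsf T}/\sqrt{u_jw_l}$, with $R=k_2+k_3$ and $v=2(k_2+k_3)$. This gives
$$\|D_u^{-1/2}(q^{(2)}-q)D_w^{-1/2}\|\le\eta:=4\sqrt{(k_2+k_3)L/n}.$$
Define $\tilde q$ so that $D_u^{-1/2}\tilde qD_w^{-1/2}$ is the rank-$r$ truncation of $D_u^{-1/2}q^{(2)}D_w^{-1/2}$. The rescaled difference between $\tilde q$ and $q$ has rank at most $2r$ and norm at most $2\eta$. Hence
$$\|\tilde q-q\|_{u\otimes w}^2\le8r\eta^2\le1,$$
and $\|\tilde q\|_1\le3$ by (1). Set
$$b=|\tilde q|+u\otimes w+q^{(1)}.$$
Then $b\ge1/J$, $\|b\|_1\le8$ and $q_c\le2b_c+8L/n$. Moreover,
$$\|q\|_b^2\le2\|\tilde q\|_b^2+2\|q-\tilde q\|_b^2\le2\|\tilde q\|_1+2\le8.$$
∎

### A.2 Proof of Lemma 2

Let $D=\dim\mathcal V$. If $D=0$, take $\nu=\mu$. Otherwise, let $y_z\in\mathbb R^D$ be the rows of a basis matrix of $\mathcal V$, and define
$$\psi_z(\nu)=y_z^{\mathsf T}\Big(\sum_{z'}\frac{y_{z'}y_{z'}^{\mathsf T}}{\nu_{z'}}\Big)^{-1}y_z,\qquad\Phi(\nu)_z=\max\Big(\mu_z,\sqrt{\psi_z(\nu)/D}\Big).$$
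Then $\|\Pi_\nu e_z\|_\nu^2=\psi_z/\nu_z^2$. The leverage scores $\psi_z/\nu_z$ lie in $[0,1]$ and sum to $D$.

If $e^{-t}\nu\le\nu'\le e^t\nu$, then $e^{-t}\psi(\nu)\le\psi(\nu')\le e^t\psi(\nu)$. So $\Phi$ contracts the distance $\max_z|\log(\nu_z/\nu'_z)|$ by a factor $1/2$. The distance from $\mu$ to $\Phi(\mu)$ is at most $\frac12\log K$. After $\lceil\log_2L\rceil$ iterations from $\mu$, we therefore reach $\nu\ge\mu$ with
$$\nu/2\le\Phi(\nu)\le2\nu.$$
The right inequality gives $\psi_z/\nu_z^2\le4D$. The left one shows that, for each $z$, either $\nu_z\le2\mu_z$ or $\nu_z\le4\psi_z/(D\nu_z)$. Summing over $z$ gives $\|\nu\|_1\le2\|\mu\|_1+4$. ∎

### A.3 Proof of Proposition 2

Every distribution supported on one of the sets
$$[r]\times[k_2]\times[r],\qquad[k_1]\times\{1\}\times[r],\qquad[r]\times\{1\}\times[k_3]$$
satisfies Assumption 1. Learning an arbitrary distribution on $p\ge2$ points takes $\Omega(p/\varepsilon^2)$ samples [4]. This gives the lower bound.

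For the upper bound, Assumption 1 allows us to write $P_{ijl}=\sum_{s,t\le r}u_{is}G_{sjt}w_{lt}$. This is a cubic polynomial in $D=rk_1+r^2k_2+rk_3$ parameters. By Warren's theorem [20], $p\ge2D$ cubic polynomials in $2D$ variables have at most $(Cp/D)^{2D}$ sign patterns. The sets $\{z:P_z>P'_z\}$, for $P,P'$ in the class, therefore have VC dimension $O(D)$. The minimum distance estimator over these sets has expected $\ell_1$ error $O(\sqrt{D/n})$ [8]. ∎

### A.4 Proof of Proposition 3

The likelihood ratio of the planted model to the uniform one is
$$\sum_{S\subset[N]}\delta^{|S|}\,\mathbb E_f\prod_{s\in S}f(z_s).$$
Since $f$ has mean zero, its terms are mutually orthogonal, and those with $|S|>D$ are orthogonal to $\Psi$. By Cauchy–Schwarz, the squared difference of the two means is at most $\operatorname{Var}_{\rm uniform}(\Psi)$ times
$$\sum_{t=1}^D\binom Nt\delta^{2t}\,\mathbb E\langle f,f'\rangle^t,$$
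where $f'$ is an independent copy of $f$ and the inner product is as in Section 5.4.

Now $\langle f,f'\rangle$ is a product of $d$ independent averages of $k/2$ signs, so $\mathbb E\langle f,f'\rangle^t\le(2t/k)^{dt/2}$. With $\binom Nt\le(eN/t)^t$, the sum is at most
$$\sum_{t\ge1}\big(eN\delta^2D^{d/2-1}(2/k)^{d/2}\big)^t=o(1).$$
∎

## References

[1] A. Anandkumar, R. Ge, D. Hsu, S. Kakade, M. Telgarsky. Tensor decompositions for learning latent variable models. *JMLR*, 2014.

[2] B. Barak, A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. *COLT*, 2016.

[3] C. Cai, G. Li, Y. Chi, H. V. Poor, Y. Chen. Subspace estimation from unbalanced and incomplete data matrices: $\ell_{2,\infty}$ statistical guarantees. *Annals of Statistics*, 2021.

[4] C. Canonne. A short note on learning discrete distributions. arXiv:2002.11457, 2020.

[5] K. Chaudhuri, F. Chung, A. Tsiatas. Spectral clustering of graphs with general degrees in the extended planted partition model. *COLT*, 2012.

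[6] J. Chhor, O. Klopp, A. Tsybakov. Generalized multi-view model: adaptive density estimation under low-rank constraints. Preprint, 2024.

[7] M. Cohen, R. Peng. $\ell_p$ row sampling by Lewis weights. *STOC*, 2015.

[8] L. Devroye, G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

[9] U. Feige. Relations between average case complexity and approximation complexity. *STOC*, 2002.

[10] V. Feldman, W. Perkins, S. Vempala. On the complexity of random satisfiability problems with planted solutions. *SIAM Journal on Computing*, 2018.

[11] L. Florescu, W. Perkins. Spectral thresholds in the bipartite stochastic block model. *COLT*, 2016.

[12] D. Hsu, S. Kakade, T. Zhang. A spectral algorithm for learning hidden Markov models. *JCSS*, 2012.

[13] Q. Huang, S. Kakade, W. Kong, G. Valiant. Recovering structured probability matrices. *ITCS*, 2018.

[14] A. Jain, A. Orlitsky. Linear-sample learning of low-rank distributions. *NeurIPS*, 2020. arXiv:2010.00064.

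[15] D. Kunisky, A. Wein, A. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636, 2019.

[16] A. Montanari, N. Sun. Spectral algorithms for tensor completion. *Communications on Pure and Applied Mathematics*, 2018.

[17] R. Tang, J. Chhor, O. Klopp, A. R. Zhang. Optimal estimation of discrete multiview distributions under heteroskedastic multinomial sampling. Preprint, 2026.

[18] J. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 2015.

[19] R. Vandermeulen, A. Ledent. Beyond smoothness: incorporating low-rank analysis into nonparametric density estimation. *NeurIPS*, 2021.

[20] H. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the AMS*, 1968.

[21] D. Xia, M. Yuan, C.-H. Zhang. Statistically optimal and computationally efficient low rank tensor completion from noisy entries. *Annals of Statistics*, 2021.
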